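# Sharp Asymptotics for Gradient-Enriched Linear Relaxations of Random QUBO Instances with Positive Mean Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mallach recently proposed to strengthen linear relaxations for Quadratic Unconstrained Binary Optimization with the gradient inequalities of a convex quadratic underestimator. We determine the resulting bound to first order on random instances. These have bounded non-positive linear costs and independent, identically distributed, bounded and non-degenerate quadratic costs of positive mean, with $d\ge \ln^5 n$ non-zeros per row on average. If the quadratic costs are non-negative, the linear bound with triangle inequalities and the elementary semidefinite bound both have order $-n$, while their combination has order $-n/\sqrt d$. If both signs occur, the combination gains nothing to first order.

We then compare with the dense semidefinite relaxation containing all McCormick and triangle inequalities, assuming equal linear costs. For $d=o(n^{2/3})$, one gradient inequality on the original non-zero pattern attains its value to first order, provided that the costs are clipped before convexification. For fully dense positive costs with a positive density at zero, the value has order $-n^{1/3}$. There, the unmodified method loses a factor of order $n^{1/6}$, and the clipped one at most $2^{4/3}+o(1)$.

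## 1 Introduction

An instance of Quadratic Unconstrained Binary Optimization (QUBO) consists of a symmetric matrix $A\in\mathbb R^{n\times n}$ and a vector $b\in\mathbb R^n$. The task is to minimize $\gamma(x)=x^{\mathsf T}Ax+b^{\mathsf T}x$ over $\{0,1\}^n$. Exact solvers depend on lower bounds. Linear programming (LP) bounds can exploit the sparsity of $A$. The semidefinite programming (SDP) bound with McCormick and triangle inequalities is stronger, but it involves all pairs and triples of variables.

Mallach [15] proposed an intermediate approach. He takes a convex underestimator of $\gamma$, typically from the Quadratic Convex Reformulation (QCR) method [3], and adds its gradient inequalities to the LP. This preserves the non-zero pattern of $A$. He proves that, for the Laplacian formulation of Maximum Cut, the hybrid bound is just the better of its two ingredients. On a benchmark with non-negative quadratic costs, however, he observes a large improvement. Two questions remain from his work. How much stronger than its ingredients is the hybrid bound, and how close does it come to the SDP bound with triangle inequalities?

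We answer both questions asymptotically for a random model patterned on that benchmark. Each entry of $A$ is non-zero with probability $p$, and is then a copy of a fixed bounded random variable $\xi$ of positive mean. Let $\mu$ and $\sigma^2$ be the mean and variance of an entry. The table gives the absolute values of the bounds, up to a factor $1+o(1)$, when all $b_i$ equal $-\beta<0$ and $np\ge\ln^5n$.

| Costs and density | QCR alone | Hybrid with QCR | Hybrid with clipping | SDP with triangles |
|---|---|---|---|---|
| $\xi>0$, $np=o(n^{2/3})$ | $\sigma^2n/\mu$ | $2\beta\sigma\sqrt n/\mu$ | $2\beta\sqrt{n/p}$ | $2\beta\sqrt{n/p}$ |
| both signs, $p\ln n\to0$ | $\sigma^2n/\mu$ | $\sigma^2n/\mu$ | $2t_*n$ | $2t_*n$ |
| $\xi>0$ with density $\rho>0$ at zero, $p=1$ | $\sigma^2n/\mu$ | $2\beta\sigma\sqrt n/\mu$ | at most $2^{4/3}\Phi(\beta)$ | $\Phi(\beta)$ |

Here $t_*>0$ solves $\mathbb E(t-\xi)_+^2=t^2$, and
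$$\Phi(\beta):=\tfrac9{16}\,\beta^{4/3}(\rho n/3)^{1/3}.$$

The laws for QCR and its hybrid hold for all densities in our model and for random linear costs (Theorem 6). For positive $\xi$, the hybrid is stronger than both ingredients by a factor of order $\sqrt{np}$. If $\xi$ is constant, as in the penalty formulation of the stable set problem, the first row shows that the unmodified method attains the dense SDP bound with triangle inequalities to first order.

For non-constant $\xi$, we replace $A_{ij}$ by $\min\{A_{ij},t\}$ before convexifying. This *clipping* needs one eigenvalue computation and no SDP. It closes the remaining first-order gap in the two sparse regimes (Theorem 9) and leaves a constant factor in the dense one (Theorem 10). We also show that, for sparse positive quadratic costs and equal linear costs, variable branching with the two separate bounds needs at least $(np)^{\lfloor1/(8p)\rfloor}$ leaves to reach the hybrid root bound (Theorem 11).

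The main obstacle is that the QCR underestimator is defined only implicitly, by the dual solution of a random SDP. Controlling its coefficients on average is not enough, because the LP could concentrate on a small exceptional set. Proposition 5 rules this out.

Section 2 introduces the relaxations and the model and reviews related work. Section 3 contains the results and proofs. Section 4 compares them with published computations, and Section 5 concludes.

## 2 Notation, Random Model, and Related Work

We write $e$ for the all-ones vector, $J=ee^{\mathsf T}$, and $\mathbf 1_T$ for the indicator vector of a set $T$. Unmarked norms are Euclidean or spectral. A *correlation matrix* is a positive semidefinite matrix with unit diagonal. We assume $\operatorname{diag}(A)=0$, since diagonal costs can be moved to $b$.

### 2.1 Linear and Semidefinite Relaxations

We follow the notation of [15]. For symmetric $X$, let $g(x,X)=\langle A,X\rangle+b^{\mathsf T}x$. The relaxations minimize $g$ over intersections of the following sets.

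- $P_{\rm Box}$ requires all entries of $x$ and $X$ to lie in $[0,1]$.
- $P_{\rm Eq}$ requires $\operatorname{diag}(X)=x$.
- $P_{\rm Lin}$ adds to these two the McCormick inequalities $x_i+x_j-1\le X_{ij}\le\min\{x_i,x_j\}$.
- $P_{\rm Tr}$ requires $X_{ij}+X_{ik}-X_{jk}\le x_i$ and $x_i+x_j+x_k-X_{ij}-X_{ik}-X_{jk}\le1$ for distinct $i,j,k$.
- $S_{\rm SDP}$ requires $X\succeq xx^{\mathsf T}$.

The corresponding minima are denoted by $g^*_{\rm Lin+Tr}$, $g^*_{\rm SDP+Eq}$ and $g^*_{\rm SDP+Lin+Tr}$.

### 2.2 Convex Underestimators and the Hybrid Bound

Fix any polytope $P$ with $P_{\rm Lin}\cap P_{\rm Tr}\subseteq P\subseteq P_{\rm Box}\cap P_{\rm Eq}$. Our theorems hold for every such choice. Let $f$ be a convex quadratic with $f\le\gamma$ on $\{0,1\}^n$. Its gradient inequalities are
$$g(x,X)\ge f(y)+\nabla f(y)^{\mathsf T}(x-y),\qquad y\in[0,1]^n.$$
Together they say that $g(x,X)\ge f(x)$. The hybrid bound of [15] is therefore
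$$g^*_\nabla(f):=\min\{g(x,X):(x,X)\in P,\ g(x,X)\ge f(x)\}.$$

We consider two underestimators. The first is
$$f_u(x)=x^{\mathsf T}Qx+(b-u)^{\mathsf T}x,\qquad Q=A+\operatorname{Diag}(u),$$
where the *QCR vector* $u$ consists of optimal multipliers for the equations $\operatorname{diag}(X)=x$ in the program defining $g^*_{\rm SDP+Eq}$ [3]. That program is strictly feasible and has a compact feasible set. Hence $u$ exists, $Q\succeq0$, and $\min_{x\in\mathbb R^n}f_u(x)=g^*_{\rm SDP+Eq}$.

The second is the *clipped underestimator*. For $t>0$, let $A^t_{ij}=\min\{A_{ij},t\}$ and $\lambda=-\lambda_{\min}(A^t)\ge0$, and set
$$f^t(x)=x^{\mathsf T}A^tx+\lambda(\|x\|^2-e^{\mathsf T}x)+b^{\mathsf T}x.$$
This function is convex, has the off-diagonal pattern of $A$, and satisfies $f^t\le\gamma$ on $[0,1]^n$. Unlike the underestimators in [15], it need not equal $\gamma$ at binary points. Its gradient inequalities are valid nonetheless.

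### 2.3 The Random Model

Let $\xi$ be a fixed bounded random variable with $\mathbb E\xi>0$ and $\Pr(\xi=0)=0$. The entries $A_{ij}$, $i<j$, are independent. Each is a copy of $\xi$ with probability $p=p(n)$ and is zero otherwise. We assume throughout that
$$d:=np\ge\ln^5n,$$
and, to exclude degenerate cases, that $\xi$ is non-constant or $\limsup p<1$.

The $b_i$ are independent of each other and of $A$, and follow a fixed distribution on $[-\beta,0]$ with essential infimum $-\beta<0$. We put $\bar\beta=-\mathbb Eb_i>0$. *Equal linear costs* means $b=-\beta e$, in which case $\bar\beta=\beta$.

Asymptotic statements about random quantities are meant in probability as $n\to\infty$. We write $a\sim a'$ if $a/a'\to1$, and "w.h.p." for "with probability tending to one". Constants may depend on the two fixed distributions.

Let $\mu=\mathbb EA_{12}$ and $\sigma^2=\operatorname{Var}A_{12}$. Both are of order $p$. Define
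$$W=A-\mu(J-I),\qquad \omega=\sigma\sqrt n,\qquad s=\omega/\mu.$$
Then
$$\omega=\Theta(\sqrt d),\qquad s=\Theta(n/\sqrt d)=o(n),\qquad \omega s=\mu s^2=\sigma^2n/\mu=\Theta(n).\tag{1}$$

Call a symmetric random matrix $H$ with zero diagonal *admissible* if its entries above the diagonal are independent, identically distributed and centered, have variance $1/n$, and are bounded in absolute value by $1/q$, where $q/\ln^2n\to\infty$. For example, $W/\omega$ is admissible with $q=\Theta(\sqrt d)$. Besides the Bernstein and Chernoff inequalities, we use three published results.

- **(R1)** An admissible $H$ satisfies $\|H\|\le2+o(1)$ [18].
- **(R2)** Its empirical spectral distribution converges to the semicircle law on $[-2,2]$ [1, Theorem 2.9].
- **(R3)** A convex $L$-Lipschitz function of independent variables in $[-1/q,1/q]$ deviates from its median by more than $\varepsilon$ with probability at most $4\exp(-c\varepsilon^2q^2/L^2)$, where $c>0$ is absolute [17].

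### 2.4 Related Work

Strong SDP bounds can be transferred to other formulations once suitable SDPs have been solved. This is done with non-diagonal convexifications in [4] and with sparse linear cuts in [11]. In contrast, $f_u$ uses only the elementary SDP, and $f^t$ is explicit.

For constant $\xi$, minimizing $f^t$ with a suitable $t$ amounts to the convex quadratic stable set bound of Luz [13]. Luz and Schrijver [14] showed that optimizing its edge weights yields the Lovász number. The order of the Lovász number of random graphs was found by Juhász [12] and Coja-Oghlan [7]. Banks, Kleinberg and Moore [2] obtained nearly exact values for the complements of random regular graphs of fixed degree. Thus the order $\sqrt{n/p}$ for stable set instances is classical, and the factor $1/2$ in Theorem 9(a) comes from Juhász's construction. To our knowledge, the laws for the QCR hybrid and the sharp laws for non-constant costs are new.

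We borrow several further techniques. Correlation matrices concentrated near a spectral edge are used in [16]. The Schur complement argument in Lemma 7 is standard for local semicircle laws [9]. Lemma 8 uses Gram vectors supported on neighborhoods, as in [5]. Counting lower bounds for branching on random graphs go back to Chvátal [6].

## 3 The Strength of Convex Curvature Information

### 3.1 A Deterministic Baseline

**Lemma 1.** *We have $g^*_\nabla(f)=\min_{(x,X)\in P}\max\{g(x,X),f(x)\}$.*

*Proof.* The inequality "$\ge$" is immediate. For the converse, let $(x,X)\in P$ with $g(x,X)<f(x)$. Let $\chi\in\{0,1\}^n$ be random with mean $x$, and put $X'=\mathbb E\chi\chi^{\mathsf T}$. Then $(x,X')\in P$ and $g(x,X')=\mathbb E\gamma(\chi)\ge\mathbb Ef(\chi)\ge f(x)$. Some point between $(x,X)$ and $(x,X')$ therefore has objective value exactly $f(x)$. □

**Lemma 2.** *(a) If $x\in[0,\frac13]^n$, $\operatorname{diag}(X)=x$, and $0\le X_{ij}\le\frac12\min\{x_i,x_j\}$ for $i\ne j$, then $(x,X)\in P_{\rm Lin}\cap P_{\rm Tr}$.*

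*(b) Let $C$ be a correlation matrix and $0<\theta\le\frac14$. Then*
$$x=\theta e,\qquad X=\theta^2J+\theta(1-\theta)C\tag{2}$$
*defines a point of $S_{\rm SDP}\cap P_{\rm Eq}$. It also lies in $P_{\rm Lin}\cap P_{\rm Tr}$ if $-\frac\theta{1-\theta}\le C_{ij}\le\frac14$ for all $i\ne j$.*

*Proof.* In (a), we have $X_{ij}+X_{ik}\le x_i$ and $x_i+x_j+x_k\le1$. Together with $X\ge0$, these imply all constraints. The first claim of (b) is clear. The additional condition gives $0\le X_{ij}\le\theta/2$, so (a) applies. □

**Lemma 3.** *Let $b\ge-\beta e$, let $t,m>0$, and put $L=m+\|A^t-m(J-I)\|$. Then*
$$-\frac{(\beta+L)^2}{4m}\le\min_{x\in[0,1]^n}f^t(x)\le g^*_\nabla(f^t)\le g^*_{\rm SDP+Lin+Tr}.$$

*Proof.* We have $A^t+LI\succeq mJ$, so $\lambda\le L$. For $x\in[0,1]^n$, put $k=e^{\mathsf T}x$. Since $\|x\|^2\le k$,
$$f^t(x)\ge x^{\mathsf T}(A^t+LI)x-(\beta+L)k\ge mk^2-(\beta+L)k.$$
This gives the first inequality, and the second holds by definition. For the third, every $(x,X)\in S_{\rm SDP}\cap P_{\rm Lin}$ satisfies
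$$g(x,X)\ge\langle A^t+\lambda I,X\rangle-\lambda e^{\mathsf T}x+b^{\mathsf T}x\ge f^t(x).\qquad□$$

All our lower estimates for $g^*_\nabla(f^t)$ come from this lemma, so they already hold for the minimum of $f^t$ on the cube. The single gradient inequality at a minimizer transfers them to the LP. For $f_u$, in contrast, the interaction with the LP will be essential.

### 3.2 The Shape of the QCR Underestimator

For a constant $K$, let $B_K=\{x\in[0,1]^n:e^{\mathsf T}x\le Ks\}$.

**Lemma 4.** *Uniformly on $B_K$, we have $x^{\mathsf T}Wx=o(n)$ and $x^{\mathsf T}Ax=\mu(e^{\mathsf T}x)^2+o(n)$.*

*Proof.* Let $k=\lceil Ks\rceil$. By bilinearity, $|x^{\mathsf T}Wx|$ is at most the maximum of $|\mathbf 1_S^{\mathsf T}W\mathbf 1_T|$ over sets $S,T$ of size at most $k$. There are $\exp(o(n))$ such pairs because $k=o(n)$.

Each $\mathbf 1_S^{\mathsf T}W\mathbf 1_T$ is a sum of independent bounded centered terms with total variance at most $2\sigma^2k^2=O(n)$. By Bernstein's inequality, its absolute value exceeds $\varepsilon n$ with probability at most $2\exp(-c_\varepsilon n)$. A union bound proves the first claim. The second follows since $\mu\|x\|^2\le K\omega=o(n)$. □

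**Proposition 5.** *We have $g^*_{\rm SDP+Eq}\sim-\sigma^2n/\mu$. Moreover, uniformly on $B_K$, the QCR underestimator satisfies*
$$F(x):=f_u(x)-b^{\mathsf T}x=\mu(e^{\mathsf T}x)^2-2\omega\,e^{\mathsf T}x+2\omega\|x\|^2+o(n).\tag{3}$$

*Proof.* Write $g^*=g^*_{\rm SDP+Eq}$, and let $(x^*,X^*)$ attain it. Choose a unit vector $y_0$ and vectors $y_1,\dots,y_n$ with $x_i^*=y_0^{\mathsf T}y_i=\|y_i\|^2$ and $X^*_{ij}=y_i^{\mathsf T}y_j$. Let $Y$ have rows $y_1,\dots,y_n$, and put
$$k=e^{\mathsf T}x^*=\|Y\|_F^2,\qquad r=\Big\|\sum_{i=1}^ny_i\Big\|\ge k.$$

*Step 1: A formula for $u$.* We have $g^*=f_u(x^*)+\langle Q,X^*-x^*x^{*\mathsf T}\rangle$. The first term is at least $g^*$, and the second is non-negative. Hence $\nabla f_u(x^*)=0$ and $\sum_jQ_{ij}(y_j-x_j^*y_0)=0$ for all $i$. Combining these equations gives
$$u_i(y_0-2y_i)=b_iy_0+2\sum_jA_{ij}y_j.$$
Here $\|y_0-2y_i\|=1$ and $u_i=Q_{ii}\ge0$. Taking norms, we find that $\delta:=u-2\mu re$ satisfies
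$$|\delta_i|\le\beta+2\mu+2\|(WY)_i\|,\tag{4}$$
where $(WY)_i$ is the $i$-th row of $WY$.

*Step 2: First estimates for $r$.* Since the origin is feasible,
$$0\ge g^*=\mu r^2-\mu k+\langle W,X^*\rangle+b^{\mathsf T}x^*\ge\mu r^2-(\mu+\|W\|+\beta)r.$$
By (R1), this gives $k\le r\le3s$ w.h.p. Consequently,
$$g^*=\mu r^2+\langle W,X^*\rangle+o(n),\tag{5}$$
and (4) yields $\|\delta\|^2=O(n+\omega^2s)=o(\omega^2n)$.

Fix $\varepsilon>0$. Only $o(n)$ indices have $|\delta_i|>\varepsilon\omega$. The vectors $z$ that vanish on these indices and are orthogonal to $e$ form a subspace of codimension $o(n)$. On this subspace,
$$0\le z^{\mathsf T}Qz\le z^{\mathsf T}Wz+(2\mu r+\varepsilon\omega)\|z\|^2.$$
By (R2), $W$ has $\Omega(n)$ eigenvalues below $-(2-\varepsilon)\omega$. The span of their eigenvectors meets the subspace non-trivially. Hence $2\mu r\ge(2-2\varepsilon)\omega$, and so $r\ge(1-o(1))s$.

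*Step 3: The value and the spread of $x^*$.* Evaluate $f_u$ at $x=(r/n)e$. Since $|\delta^{\mathsf T}x|\le r\|\delta\|/\sqrt n=o(n)$, Lemma 4 gives
$$g^*\le f_u(x)=x^{\mathsf T}Ax-(1-r/n)(2\mu r^2+\delta^{\mathsf T}x)+b^{\mathsf T}x=-\mu r^2+o(n).$$
In the other direction, $X^*-x^*x^{*\mathsf T}$ is positive semidefinite with trace $k-\|x^*\|^2$, and $x^{*\mathsf T}Wx^*=o(n)$ by Lemma 4. Thus (5) and (R1) give
$$g^*\ge\mu r^2-2\omega(k-\|x^*\|^2)-o(n).$$
Comparing the two estimates and using (1), we obtain
$$r^2\le s(k-\|x^*\|^2)+o(s^2).$$
Together with $k\le r$ and $r\ge(1-o(1))s$, this forces
$$r\sim k\sim s,\qquad\|x^*\|^2=o(s).\tag{6}$$
The two estimates now show that $g^*\sim-\mu s^2$, which is the first claim. By (5), we also have $\langle W,X^*\rangle\sim-2\omega s$.

*Step 4: Uniform control of $u$.* It follows that
$$\|WY+2\omega Y\|_F^2\le\|W\|^2k+4\omega\langle W,X^*\rangle+4\omega^2k\le o(\omega^2s).$$
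Hence $\|(WY)_i\|\le2\omega\sqrt{x_i^*}+a_i$ for numbers $a_i\ge0$ with $\sum_ia_i^2=o(\omega^2s)$. For $x\in B_K$, the Cauchy–Schwarz and Hölder inequalities and (6) give
$$\sum_ix_ia_i\le\sqrt{Ks}\,\|a\|=o(n),\qquad \sum_ix_i\sqrt{x_i^*}\le(Ks)^{3/4}\|x^*\|^{1/2}=o(s).$$
Using (4) and $\mu r\sim\omega$, we conclude that $\sum_ix_i|u_i-2\omega|=o(n)$ uniformly on $B_K$. Since $F(x)=x^{\mathsf T}Ax-\sum_iu_ix_i(1-x_i)$, Lemma 4 yields (3). □

### 3.3 Two Scenarios for the Hybrid Bound

We can now determine the bound of [15] with the QCR underestimator.

**Theorem 6.** *In the model of Section 2.3,*
$$g^*_{\rm Lin+Tr}\le-(\bar\beta/3-o(1))\,n,\qquad g^*_{\rm SDP+Eq}\sim-\sigma^2n/\mu.$$

*(a) If $\xi>0$ almost surely, then $g^*_\nabla(f_u)\sim-2\beta\sigma\sqrt n/\mu$, which is of order $-n/\sqrt d$.*

*(b) If $\Pr(\xi<0)>0$, then $g^*_\nabla(f_u)\sim g^*_{\rm SDP+Eq}$.*

*Proof.* The LP estimate follows from the point $x=e/3$, $X=\operatorname{Diag}(x)$. The SDP estimate is part of Proposition 5.

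*Case (a).* Fix a small $\varepsilon>0$. The set $T=\{i:b_i\le-\beta+\varepsilon\}$ has size $\Omega(n)$ w.h.p. Take $x=(2-\varepsilon)s\,\mathbf 1_T/|T|$ and $X=\operatorname{Diag}(x)$. This point lies in $P$ by Lemma 2, and $\|x\|^2=o(s)$. By (3),
$$F(x)=-\varepsilon(2-\varepsilon)\mu s^2+o(n)<0.$$
Hence $f_u(x)\le b^{\mathsf T}x=g(x,X)$, and $g^*_\nabla(f_u)\le-(\beta-\varepsilon)(2-\varepsilon)s$.

Conversely, let $(x,X)\in P$ satisfy $g(x,X)\ge f_u(x)$. Put $k=e^{\mathsf T}x$ and $k_0=(2+\varepsilon)s$. If $k\le k_0$, then $g(x,X)\ge-\beta k_0$, because $A$ and $X$ are non-negative. If $k>k_0$, we use the convexity of $F$, the equation $F(0)=0$, and (3) to obtain
$$F(x)\ge\frac k{k_0}F\Big(\frac{k_0}kx\Big)\ge\frac k{k_0}\big(\varepsilon\omega k_0-o(n)\big)\ge\beta k.$$
Then $g(x,X)\ge f_u(x)\ge0$. Thus $g^*_\nabla(f_u)\ge-\beta(2+\varepsilon)s$ w.h.p., and (a) follows by letting $\varepsilon\to0$.

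*Case (b).* Clearly $g^*_\nabla(f_u)\ge\min f_u=g^*_{\rm SDP+Eq}$. Take $x=(s/n)e$ and $\operatorname{diag}(X)=x$. For $i\ne j$, set $X_{ij}=s/(2n)$ if $A_{ij}<0$, and $X_{ij}=0$ otherwise. This point lies in $P$ by Lemma 2. The negative entries of $A$ sum to $-\Theta(n^2p)$, so $g(x,X)=-\Omega(n\sqrt d)$. By (3), $f_u(x)=-\mu s^2+o(n)$. Lemma 1 completes the proof. □

### 3.4 Correlation Matrices with Prescribed Entries

For admissible $H$, the matrix $I-\kappa H$ is w.h.p. a correlation matrix if $0<\kappa<\frac12$. Sharp constants require a coefficient four times as large, which is possible if small entrywise errors are allowed.

**Lemma 7.** *Let $H$ be admissible with parameter $q$, and fix $0<\kappa<2$. W.h.p. there is a correlation matrix $C$ such that, uniformly for $i\ne j$,*
$$C_{ij}=-(\kappa+o(1))H_{ij}+O(\Delta),\qquad \Delta=\sqrt{\frac{\ln n}n}+\frac{\ln^2n}{q^2}.$$

*Proof.* Fix $z>2$ and put $a=(z-2)/2$. By (R1), the event $\|H\|\le z-a$ holds w.h.p. On this event, $G=G(z)=(zI+H)^{-1}$ is positive definite with norm at most $1/a$.

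We first treat the diagonal of $G$. The function
$$\varphi_i(H)=\max\{2w_i-w^{\mathsf T}(zI+H)w:\|w\|\le1/a\}$$
is convex and $O(1)$-Lipschitz in the entries of $H$. It equals $G_{ii}$ on the above event, and by symmetry its median does not depend on $i$. By (R3) and a union bound, all $G_{ii}$ are within $o(1)$ of this median. By (R2), their average tends to
$$\zeta(z)=\tfrac12\big(z-\sqrt{z^2-4}\big).$$
Thus $G_{ii}=\zeta(z)+o(1)$ uniformly in $i$.

For $i\ne j$, let $H'$ arise from $H$ by deleting rows and columns $i$ and $j$. Let $h_i,h_j$ be these two columns restricted to the remaining rows. The Schur complement formula gives
$$G_{ij}=-(G_{ii}G_{jj}-G_{ij}^2)(H_{ij}-h_i^{\mathsf T}w),\qquad w=(zI+H')^{-1}h_j.\tag{7}$$

Condition on $H'$ with $\|H'\|\le z-a$. Each coordinate of $w$ is then a sum of independent centered terms of size $O(1/q)$ and total variance $O(1/n)$. Since $q\le\sqrt n$, Bernstein's inequality gives $\|w\|_\infty=O(\ln n/q)$ with probability $1-O(n^{-3})$. Moreover, $\|w\|\le z/a$ whenever $\|H\|\le z-a$.

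Now condition also on an $h_j$ for which both bounds on $w$ hold. A second application of Bernstein's inequality gives $h_i^{\mathsf T}w=O(\Delta)$ with probability $1-O(n^{-3})$. W.h.p. this holds for all pairs. Equation (7) then shows first that $G_{ij}=o(1)$, and hence that
$$G_{ij}=-(\zeta(z)^2+o(1))H_{ij}+O(\Delta).$$

The function $\zeta$ decreases continuously from $1$ to $0$ on $(2,\infty)$. We may therefore choose $2<z<z'$ with $\zeta(z)+\zeta(z')=\kappa$. The matrix $G(z)-G(z')$ is positive definite and has diagonal entries $\zeta(z)-\zeta(z')+o(1)$. Rescaling it to unit diagonal gives $C$. □

For sparse positive costs, we will need $X_{ij}$ to vanish exactly on the pattern of $A$. The next lemma removes the errors there.

**Lemma 8.** *Consider a graph of maximum degree at most $2d$ in which any two vertices have at most $\sqrt d$ common neighbors. Let $\varepsilon>0$, and let numbers $E_{ij}$ with $|E_{ij}|\le\varepsilon/\sqrt d$ be given on its edges. Then there is a matrix $R\succeq0$ with $R_{ij}=E_{ij}$ on the edges, $|R_{ij}|\le\varepsilon/\sqrt d$ for all $i\ne j$, and $R_{ii}\le3\varepsilon$.*

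*Proof.* Let $\mathcal M$ be the set of symmetric matrices that are supported on the edges and have entries of absolute value at most $1/\sqrt d$. For $M\in\mathcal M$, we have $(M^2)_{ii}\le2$ and $|(M^2)_{ij}|\le1/\sqrt d$ for $i\ne j$. The continuous map that replaces each edge entry $M_{ij}$ by $\frac12(E_{ij}/\varepsilon-(M^2)_{ij})$ therefore sends $\mathcal M$ to itself. By Brouwer's theorem it has a fixed point $M$. Take $R=\varepsilon(I+M)^2$. □

### 3.5 Reaching the Dense Semidefinite Bound on Sparse Instances

In this and the next subsection, let $m_t=\mathbb EA^t_{12}$ and $\omega_t=(n\operatorname{Var}A^t_{12})^{1/2}$, and put
$$H^t=(A^t-m_t(J-I))/\omega_t.$$
If $H^t$ is admissible and $m_t>0$, then Lemma 3 and (R1) give
$$g^*_\nabla(f^t)\ge-\frac{\big(\beta+m_t+(2+o(1))\omega_t\big)^2}{4m_t}.\tag{8}$$

**Theorem 9.** *(a) Let $\xi>0$ almost surely and $\limsup p<1$. Put $N=\sqrt{n(1-p)/p}$ and $t=\beta/(2\sqrt{np(1-p)})$. Then*
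$$-(2+o(1))\beta N\le g^*_\nabla(f^t)\le g^*_{\rm SDP+Lin+Tr}\le-(\kappa_0-o(1))\bar\beta N,$$
*where $\kappa_0=\frac12$ in general and $\kappa_0=2$ if $d=o(n^{2/3})$. In the latter case, equal linear costs give*
$$g^*_\nabla(f^t)\sim g^*_{\rm SDP+Lin+Tr}\sim-2\beta\sqrt{n/p}.$$

*(b) Let $\Pr(\xi<0)>0$ and $p\ln n\to0$. Then $\mathbb E(t-\xi)_+^2=t^2$ has a unique solution $t=t_*>0$, and*
$$g^*_\nabla(f^{t_*})\sim g^*_{\rm SDP+Lin+Tr}\sim-2t_*n.$$

*Proof. Case (a).* Since $t\to0$ and $\xi>0$, we have $m_t\sim pt$ and $\omega_t\sim t\sqrt{np(1-p)}=\beta/2$. The matrix $H^t$ is admissible with $q=\Theta(\sqrt d)$. So (8) gives the lower estimate $-(1+o(1))\beta^2/(pt)=-(2+o(1))\beta N$.

For the upper estimate, let $B$ be the adjacency matrix of the graph of non-zero entries of $A$. The matrix $H=(B-p(J-I))/\sqrt{np(1-p)}$ is admissible. For each fixed $0<\kappa<\kappa_0$, we construct a correlation matrix $C$ and a number $\theta\sim\kappa N/n$ such that
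$$C_{ij}=-\frac\theta{1-\theta}\ \text{ on edges},\qquad -\frac\theta{1-\theta}\le C_{ij}\le\frac14\ \text{ on non-edges}.\tag{9}$$
Then the point (2) is feasible and has $X_{ij}=0$ on all edges. Its value is $\theta e^{\mathsf T}b\sim-\kappa\bar\beta N$, and letting $\kappa\to\kappa_0$ proves the claim.

For $\kappa<\frac12$, the matrix $C=I-\kappa H$ satisfies (9) with $\theta/(1-\theta)=\kappa N/n$.

Now let $d=o(n^{2/3})$ and $\kappa<2$. Then $N/n\sim1/\sqrt d$ and $\Delta=o(1/\sqrt d)$. Lemma 7 gives a correlation matrix $C^0$ with
$$C^0_{ij}=-(\kappa B_{ij}+o(1))/\sqrt d\qquad(i\ne j).$$
Two vertices have on average at most $d^2/n=o(\sqrt d)$ common neighbors, and $\sqrt d/\ln n\to\infty$. By Chernoff bounds, the graph satisfies the assumptions of Lemma 8 w.h.p.

Apply that lemma with $E_{ij}=-\kappa/\sqrt d-C^0_{ij}$ and a suitable $\varepsilon=o(1)$. Increase the diagonal entries of $C^0+R$ to $1+3\varepsilon$, and divide by $1+3\varepsilon$. The result is a correlation matrix whose entries equal $-\kappa/((1+3\varepsilon)\sqrt d)$ on edges and are $o(1/\sqrt d)$ on non-edges. It satisfies (9).

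*Case (b).* The function $y\mapsto\mathbb E(1-y\xi)_+^2$ is convex. It has value $1$ and negative slope at $y=0$, and tends to infinity as $y\to\infty$. It thus takes the value $1$ at exactly one positive point $y=1/t_*$.

Write $t=t_*$ and $\psi=\min\{\xi,t\}$. Since $t-\psi=(t-\xi)_+$, the defining equation reads
$$\mathbb E\psi^2=2t\,\mathbb E\psi.\tag{10}$$
In particular, $m_t=p\,\mathbb E\psi>0$. Moreover, $\omega_t^2\sim d\,\mathbb E\psi^2$, and $H^t$ is admissible with $q=\Theta(\sqrt d)$. By (8) and (10), $g^*_\nabla(f^t)\ge-(2t+o(1))n$.

For the upper estimate, apply Lemma 7 to $H^t$ with a fixed $\kappa<2$. Since $p\ln n\to0$, we have $\Delta\omega_t\to0$. Hence $C_{ij}=-(\kappa A^t_{ij}+o(1))/\omega_t$. With $\theta=2t/\omega_t$, the conditions of Lemma 2(b) hold, and the point (2) has
$$X_{ij}=\frac{2t}{\omega_t^2}\big(2t-\kappa A_{ij}^t+o(1)\big)\qquad(i\ne j).$$
By the law of large numbers, its value is
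$$\frac{2tn}{\mathbb E\psi^2}\,\mathbb E[\xi(2t-\kappa\psi)]+o(n).$$
We have $\xi=\psi$ whenever $\psi\ne t$. As $\kappa\to2$, the expectation therefore tends to $2\,\mathbb E[\psi(t-\psi)]$, which equals $-\mathbb E\psi^2$ by (10). Thus $g^*_{\rm SDP+Lin+Tr}\le-(2t-o(1))n$, and Lemma 3 completes the proof. □

For positive $\xi$, equal linear costs and $d=o(n^{2/3})$, Theorems 6 and 9 give the exact asymptotic loss of the unmodified method:
$$\frac{g^*_\nabla(f_u)}{g^*_{\rm SDP+Lin+Tr}}\longrightarrow\frac{\sqrt{\mathbb E\xi^2}}{\mathbb E\xi}.$$
The limit is $1$ for constant $\xi$ and $2/\sqrt3$ for $\xi$ uniform on $(0,1]$. The corresponding ratios for the standalone LP and QCR bounds are of order $\sqrt d$.

### 3.6 Fully Dense Instances

If no cost vanishes, the strengthened SDP places its off-diagonal weight on the smallest entries of $A$. This leads to a different exponent. Here Lemma 7 supplies the dual certificate, whereas above it supplied the primal solution.

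**Theorem 10.** *Let $p=1$ and $\xi>0$ almost surely, and suppose that $\Pr(\xi\le y)/y\to\rho\in(0,\infty)$ as $y\downarrow0$. Then*
$$-(1+o(1))\,\Phi(\beta)\le g^*_{\rm SDP+Lin+Tr}\le-(1-o(1))\,\Phi(\bar\beta).$$
*Moreover, $g^*_\nabla(f^t)\ge-(2^{4/3}+o(1))\,\Phi(\beta)$ for $t=(3\beta^2/(16\rho n))^{1/3}$.*

*Proof.* For $t$ of order $n^{-1/3}$, let $\eta=(t-\xi)_+$ and $\eta_{ij}=(t-A_{ij})_+$, so that $A^t_{ij}=t-\eta_{ij}$ for $i\ne j$. Integrating the distribution function gives
$$\mathbb E\eta\sim\frac{\rho t^2}2,\qquad\mathbb E\eta^2\sim\frac{\rho t^3}3,\qquad\mathbb E[\xi\eta]=t\,\mathbb E\eta-\mathbb E\eta^2\sim\frac{\rho t^3}6.$$
Hence $m_t\sim t$ and $\omega_t^2\sim\rho nt^3/3$. The matrix $H=-H^t$ has entries $(\eta_{ij}-\mathbb E\eta)/\omega_t$ off the diagonal. It is admissible with $q=\Theta(n^{1/3})$, and $\Delta=o(t)$.

*Lower estimate.* Choose $t=(3\beta^2/(\rho n))^{1/3}$, so that $\omega_t\to\beta$ and $\Phi(\beta)=9\beta^2/(16t)$. Fix $0<\kappa<2$ and $0<\varepsilon<1$, and put $t'=(1-\varepsilon)t$. Lemma 7 gives a correlation matrix with $(\beta/\kappa)C_{ij}=-\eta_{ij}+o(t)$. Thus w.h.p.
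$$t'+(\beta/\kappa)C_{ij}\le t-\eta_{ij}\le A_{ij}\qquad(i\ne j).$$
Let $(x,X)\in S_{\rm SDP}\cap P_{\rm Lin}$ and $k=e^{\mathsf T}x$. Then $X\ge0$, $\langle J,X\rangle\ge k^2$ and $\langle C,X\rangle\ge0$. Consequently,
$$g(x,X)\ge t'k^2-(t'+\beta/\kappa+\beta)k\ge-\frac{(t'+\beta/\kappa+\beta)^2}{4t'}.$$
Letting $\kappa\to2$ and $\varepsilon\to0$ proves the lower estimate.

*Upper estimate.* Choose $t=(3\bar\beta^2/(\rho n))^{1/3}$ and fix $0<\kappa<\frac12$. Let $C=I+\kappa H$, and define $\theta$ by $\theta/(1-\theta)=\kappa\,\mathbb E\eta/\omega_t$. The conditions of Lemma 2(b) hold w.h.p. The point (2) satisfies
$$X_{ij}=\theta^2\eta_{ij}/\mathbb E\eta\quad(i\ne j),\qquad k:=\theta n\sim\frac{3\kappa\bar\beta}{2t}.$$
The terms $A_{ij}\eta_{ij}$ lie in $[0,t^2]$ and have mean of order $t^3$. Their sum is therefore concentrated by Chebyshev's inequality, and $\langle A,X\rangle\sim k^2t/3$. Hence
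$$g(x,X)\sim\Big(\frac{3\kappa^2}4-\frac{3\kappa}2\Big)\frac{\bar\beta^2}t.$$
The coefficient tends to $-\frac9{16}$ as $\kappa\to\frac12$.

*The clipped bound.* For $t=(3\beta^2/(16\rho n))^{1/3}$, we have $\omega_t\to\beta/4$. The right-hand side of (8) is then asymptotic to $-9\beta^2/(16t)=-2^{4/3}\Phi(\beta)$. □

By Theorem 6, the unmodified hybrid bound has order $-\sqrt n$ on these instances. It thus loses a factor of order $n^{1/6}$, which clipping reduces to a constant.

### 3.7 Branching and the Maximum Cut Problem

We finally show that branching is an expensive substitute for combining the two relaxations. Consider a tree that branches on single variables. At each node, both $g^*_{\rm Lin+Tr}$ and $g^*_{\rm SDP+Eq}$ are recomputed for the subproblem, including its constant term. The tree *certifies* a value if, at every leaf, at least one of the two bounds reaches that value.

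**Theorem 11.** *Let $\xi>0$ almost surely, $b=-\beta e$, and $p\to0$. There is a constant $c>0$ such that w.h.p. every tree certifying $-cn$ has at least $(np)^{\lfloor1/(8p)\rfloor}$ leaves. In particular, this holds for every tree certifying $g^*_\nabla(f_u)$.*

*Proof.* W.h.p. every row of $A$ has at most $2d$ non-zeros, and
$$\sum_{i,j\in T}A_{ij}W_{ij}\ge\sigma^2n^2/5\quad\text{for all }T\text{ with }|T|\ge n/2.\tag{11}$$
Indeed, the sum has mean $\sigma^2|T|(|T|-1)$. Bernstein's inequality bounds the failure probability for one set by $\exp(-\Omega(nd))$, and there are at most $2^n$ sets.

Let $\ell=\lfloor1/(8p)\rfloor$. Consider a node of depth at most $n/4$ at which at most $\ell$ variables are fixed to one. Since $\ell=O(s)$, Lemma 4 bounds its constant term by $\mu\ell^2+o(n)=o(n)$. Let $T$ consist of the free variables that share no non-zero entry of $A$ with a variable fixed to one. Then $|T|\ge n-n/4-2d\ell\ge n/2$, and the linear costs on $T$ are unchanged. We set all other free variables to zero.

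For the LP, take $x=\mathbf 1_T/3$ and $X=\operatorname{Diag}(x)$. The value is at most $-\beta n/6+o(n)$.

For the SDP, restrict the point (2) to $T$, with $C=I-W/(3\omega)$ and $\theta=s/(30n)$. By Lemma 4 and (11), its value is at most
$$\mu\theta^2n^2-\frac{\theta\sigma^2n^2}{15\omega}+o(n)=-\frac{\mu s^2}{900}+o(n).$$

By (1), both values are below $-cn$ for a suitable $c>0$. No such node is therefore a leaf. At depth $\lfloor n/4\rfloor$, the tree thus has at least $\binom{\lfloor n/4\rfloor}\ell\ge(np)^\ell$ nodes. The last claim holds because $g^*_\nabla(f_u)=o(n)$ by Theorem 6. □

For polylogarithmic $d$, this amounts to $\exp(n/\operatorname{polylog}n)$ leaves.

These instances also show how much the negative result for Maximum Cut in [15, Theorem 3] depends on the formulation. By [8], there is a graph on $\{0,\dots,n\}$ with real edge weights whose negated cut function equals $\gamma$ when $x_0=0$. For its Laplacian formulation, that theorem says that the hybrid bound with triangle inequalities is the better standalone bound. This is at most $-cn$, since fixing $x_0$ can only raise the standalone bounds. Fixing $x_0=0$ loses no cut. Yet after doing so and recomputing the QCR vector, the hybrid bound has order $-n/\sqrt d$.

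## 4 Comparison with Published Experiments

We have not run new experiments. Table 1 of [15] treats the gka-b instances [10], whose quadratic costs lie in $[0,100]$ and whose linear costs lie in $[-63,0]$. Modeling the costs as uniform gives $\mu=50$, $\sigma\approx28.9$ and $\beta=63$. For the smallest and largest instance, the leading terms of Theorem 6 compare as follows.

| $n$ | $g^*_{\rm SDP+Eq}$ in [15] | $-\sigma^2n/\mu$ | Hybrid bound in [15] | $-2\beta\sigma\sqrt n/\mu$ |
|---|---|---|---|---|
| 20 | −362.92 | −333 | −195.81 | −325 |
| 125 | −2073.14 | −2083 | −535.66 | −813 |

The SDP law is already accurate at these sizes. The hybrid bound grows by a factor of $2.74$, close to the predicted $2.5$, but its limiting constant is not yet reached. A plausible reason is that the extremal point in Theorem 6 spreads over indices with $b_i$ close to $-\beta$, and small instances have few of them.

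## 5 Conclusion

For random QUBO instances with positive mean costs, the first-order benefit of QCR gradient inequalities is decided by the signs of the quadratic costs. It is a factor of order $\sqrt d$ for non-negative costs and vanishes when both signs occur. After clipping, one inequality on the original pattern asymptotically attains the dense SDP bound with triangle inequalities in two sparse regimes: for mixed signs when $p\ln n\to0$, and for positive $\xi$ with equal linear costs when $d=o(n^{2/3})$.

These results compare relaxations with each other and do not assert that any of them is close to the binary optimum. For positive $\xi$, we leave open the exact constant of the strengthened SDP bound when the linear costs are unequal or the density lies between the sharp regimes of Theorems 9 and 10.
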